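# Tight Bounds for Galois Energy Games

Claude

*Autonomous unpublished manuscript*

### What Addition and Minima Cost from Dimension Two Onward

**Abstract.** Lemke and Bisping showed that finite Galois energy games with reachability objective are decidable when the energies are well-quasi-ordered. We determine the complexity of their main instance: games over $\mathbb N^d$ whose updates add integers and take minima of components. The known initial credit problem is $\mathbf F_{d-1}$-complete for every fixed $d\ge4$, and Ackermann-complete when $d$ is part of the input. For $d=3$ it is PSPACE-complete with unary weights and EXPSPACE-complete with binary weights. For $d=2$ it is P-complete and EXPTIME-complete, respectively. The upper bounds come from a theorem that bounds the minimal budgets of any finite Galois energy game through the lengths of certain antichains. For $d\ge3$ and $d+k\ge4$, we also obtain $\mathbf F_{d+k-1}$-completeness for a family of updates whose undo functions grow like the fast-growing function $F_k$. These results correct the polynomial running time previously claimed for non-declining games of fixed dimension.

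## 1 Introduction

An energy game asks which initial resources suffice to reach a goal against an opponent. In the *Galois energy games* of Lemke and Bisping [7], resources can be gained and spent, and they can also cap one another. A small game shows how expensive this combination is.

**Example 1.** A traveller has to cross $t$ borders. Her resources are two currencies $A,B$ and a customs allowance $C$. At the first border she may change two $A$-coins into one $B$-coin as often as she likes. When she crosses, customs apply $A\leftarrow\min\{A,C\}$. At the next border the currencies swap roles, and so on. At her destination she must pay one coin of the currency sold at the last border.

If she starts with $B=C=0$, each border halves her fortune, rounding down. So $(2^t,0,0)$ is a minimal winning budget, although the game has $t+2$ positions and no constant larger than $2$. How large can budgets become with more resources, and how hard is it to find them?

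The main theorem of [7] (Theorem 14) states that the known and unknown initial credit problems are decidable. Its fixed-point algorithm belongs to the tradition of monotonic games [1]. Section 5 of [7] also claims that, for updates like those above, the algorithm takes polynomial time in fixed dimension with unary weights. Example 1 refutes this. Each round raises the largest computed entry by at most $2$, so at least $2^{t-1}$ rounds are needed. The argument in [7] shows that each winnable position has *some* small budget, but then treats *all* minimal budgets as small. Our objection does not concern declining games.

The closest established bounds are for neighbouring models. With vector addition alone, the games are alternating vector addition systems, whose state reachability problem is 2EXPTIME-complete [2]. Ackermann-completeness is known for lossy and reset counter machines [3, 12, 13], and for partial-observation energy games [9], whose knowledge updates also combine addition and minima. Schmitz [11] proved that reachability in lossy machines with $d$ counters is $\mathbf F_d$-complete (for $d>3$), by passing from bad sequences to antichains.

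We borrow this last idea, which alone would give an $\mathbf F_d$ upper bound for our games. Galois connections save a further level. Since undo functions are total, every winnable position has a small budget, and every budget found later must lie below it in some component. The resulting bound is optimal. Dimension three needs separate arguments for both bounds.

**Contributions.**

- Section 2 observes that the unknown initial credit problem takes *linear time* over every bounded join-semilattice. It also shows that well-foundedness alone does not make the known initial credit problem decidable.
- Section 3 proves a *bound on minimal budgets* for finite Galois energy games in terms of antichains, and evaluates it on $\mathbb N^d$.
- Section 4 constructs single-player games that *attain the level of this bound* for $d\ge3$.
- Section 5 gives the main result: the *exact complexity* of games with addition and minima in every dimension $d\ge2$, and of games with faster updates for $d\ge3$.
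- Section 6 shows that Büchi objectives are undecidable for addition and minima in dimension three.

## 2 Energy Games

We recall the model and the algorithm of [7], and then the functions in which our bounds are expressed.

### 2.1 Galois Energy Games

Let $(\mathcal E,\le)$ be a bounded join-semilattice, that is, a partial order with finite suprema and a least element $0=\sup\varnothing$. We write $\operatorname{Min}X$ for the minimal elements of $X$ and ${\uparrow}X$ for its upward closure.

**Definition 2 (Galois energy game).** A *Galois energy game* is a finite directed graph whose positions $G$ are split into attacker positions $G_a$ and defender positions $G_d$. Each edge $g\xrightarrow{u}g'$ carries an *update* $u$, a monotonic partial function on $\mathcal E$ with upward-closed domain. Each update has a total computable *undo function* $u^\circlearrowleft$ such that
$$u^\circlearrowleft(e')\le e\iff u(e)\text{ is defined and }e'\le u(e).$$

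The owner of the current position picks an edge, and its update is applied to the current energy. The attacker wins if the play reaches a defender deadlock with all updates along the way defined. The defender wins all other plays. The set $\mathsf{Win}(g)$ contains the energies with which the attacker can force a win from $g$.

The *known initial credit problem* asks whether a given $e$ lies in $\mathsf{Win}(g)$. The *unknown initial credit problem* asks whether $\mathsf{Win}(g)\neq\varnothing$. A game is *single-player* if all defender positions are deadlocks.

Throughout, $n=|G|$. We allow parallel edges, since they can be subdivided. Undo functions are monotonic, being lower adjoints.

### 2.2 Winning Budgets, Round by Round

The algorithm of [7] starts with $B_0(g)=\varnothing$. If $g\xrightarrow{u_j}g_j$ are the edges leaving $g$, then round $i+1$ computes the finite set
$$
B_{i+1}(g)=\begin{cases}
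\operatorname{Min}\{u_j^\circlearrowleft(e)\mid e\in B_i(g_j)\text{ for some }j\}&\text{if }g\in G_a,\\
\operatorname{Min}\{\sup_j u_j^\circlearrowleft(e_j)\mid e_j\in B_i(g_j)\text{ for all }j\}&\text{if }g\in G_d.
\end{cases}\tag{1}
$$
It stops when a round changes nothing.

Put $W_i(g)={\uparrow}B_i(g)$. By the Galois property, $e\in W_{i+1}(g)$ holds exactly if $u_j(e)$ is defined and lies in $W_i(g_j)$ for some $j$ (at attacker positions) or for all $j$ (at defender positions). Hence the sets $W_i(g)$ increase with $i$. Since branching is finite, their union is $\mathsf{Win}(g)$; see [7, Lemma 10].

Let $\mathsf{Attr}$ be the set of positions from which the attacker can force a defender deadlock when energies are ignored. The first equivalence below is also noted in the appendix of [7].

**Proposition 3.** *Over every bounded join-semilattice,*
$$\mathsf{Win}(g)\ne\varnothing\iff W_n(g)\neq\varnothing\iff g\in\mathsf{Attr}.$$
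*Hence the unknown initial credit problem is solvable in time linear in the size of the graph.*

*Proof.* Undo functions are total and finite suprema exist. By (1), $B_{i+1}(g)$ is therefore nonempty exactly if $B_i$ is nonempty at some successor (for $g\in G_a$) or at all successors (for $g\in G_d$). This is the usual attractor computation. It stabilizes within $n$ rounds, and its result can be computed in linear time. ∎

If $\mathcal E$ is a well-quasi-order, the increasing chains $W_i(g)$ stabilize and the algorithm terminates. Theorem 14 of [7] is stated for well-founded orders, but its proof also uses that antichains are finite. We take well-quasi-ordering to be the intended hypothesis, as the assumption `energy_wqo` of the formalization [6] suggests. The distinction matters.

**Proposition 4.** *There is a Galois energy game over a computable, well-founded bounded join-semilattice whose known initial credit problem is undecidable.*

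*Proof.* Let $m_0,m_1,\dots$ be a computable enumeration, without repetition, of an undecidable set. Take a deterministic Turing machine with a distinguished state, and let $\gamma_m$ be the configuration in that state with just $m$ on the tape. Started in $\gamma_{m_j}$, the machine searches for $j$ and next enters the distinguished state in $\gamma_{m_{j+1}}$. Let $f$ be its step function, fixing halting configurations. Every configuration has a finite, computable set of $f$-preimages.

Let $\mathcal E$ consist of the finite sets of configurations, ordered by inclusion. The only attacker position has a loop $S\mapsto f^{-1}(S)$, with undo function $S\mapsto f(S)$. It also has an edge to a defender deadlock, labelled by the identity restricted to sets containing $\gamma_{m_0}$. The undo function of this edge is $S\mapsto S\cup\{\gamma_{m_0}\}$. Now $\{\gamma_m\}$ is winning exactly if $f^i(\gamma_{m_0})=\gamma_m$ for some $i$, that is, exactly if $m$ is enumerated. ∎

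### 2.3 Fast-Growing Functions

We follow Schmitz [10]. Let
$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{x+1}(x),\qquad F_\omega(x)=F_{x+1}(x),$$
where superscripts denote iteration. Thus $F_1(x)=2x+1$ and $F_2(x)=2^{x+1}(x+1)-1$.

For $3\le\alpha\le\omega$, the class $\mathscr F_{<\alpha}$ contains the functions computable in time $F_\beta^c$ for some $\beta<\alpha$ and some constant $c$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha\circ p$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to reductions in $\mathscr F_{<\alpha}$. In particular, $\mathbf F_3$ is TOWER and $\mathbf F_\omega$ is ACKERMANN. We use two standard facts.

- **(F1)** For $f,p\in\mathscr F_{<\alpha}$ there is $p'\in\mathscr F_{<\alpha}$ with $f\circ F_\alpha\circ p\le F_\alpha\circ p'$ [10, Lemma 4.6].
- **(F2)** Every problem in $\mathbf F_\alpha$ has a reduction in $\mathscr F_{<\alpha}$ that outputs a deterministic two-counter machine and a unary number $t\ge2$, as follows. The machine starts with zero counters. On yes-instances it halts with zero counters, and the sum of its counters never exceeds $F_\alpha(t)$. On no-instances it never halts.

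Fact (F2) is the bounded halting problem of [10, §2.3.2] combined with Minsky's two-counter simulation, whose elementary overhead is absorbed by (F1).

## 3 Bounding Winning Budgets

We show that the algorithm can produce large energies only by producing a long antichain of a special kind.

### 3.1 The Generic Bound

A *ladder* for a game is a chain $\lambda_0\le\lambda_1\le\cdots$ in $\mathcal E$ with $u^\circlearrowleft(\lambda_j)\le\lambda_{j+1}$ for all $j$ and all updates $u$. Every game has one: take $\lambda_0=0$, and let $\lambda_{j+1}$ be the supremum of $\lambda_j$ and all $u^\circlearrowleft(\lambda_j)$.

**Definition 5 (Escape sequence).** Given a ladder, a sequence $(g_1,a_1),\dots,(g_\ell,a_\ell)$ in $G\times\mathcal E$ is an *escape sequence* if, for all $j$:

- **(E1)** $a_j\le\lambda_{n+j}$ and $a_j\not\le\lambda_{n+j-1}$;
- **(E2)** $\lambda_n\not\le a_j$;
- **(E3)** $a_i\not\le a_j$ whenever $i<j$ and $g_i=g_j$.

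**Theorem 6 (Generic budget bound).** *Consider a Galois energy game over any bounded join-semilattice, with a ladder whose escape sequences have length at most $\ell$. Then every element of every $B_i(g)$ is at most $\lambda_{n+\ell}$. If the number $H$ of energies $e\le\lambda_{n+\ell}$ is finite, the algorithm stops within $nH+1$ rounds.*

*Proof.* By (1), if all energies of one round are at most $\lambda_j$, then all energies of the next round are at most $\lambda_{j+1}$. In particular, those of round $i$ are at most $\lambda_i$. With Proposition 3 this gives
$$\lambda_n\in W_n(g)\quad\text{whenever }\mathsf{Win}(g)\ne\varnothing.\tag{2}$$

Suppose some computed energy is not below $\lambda_{n+\ell}$. For $j=1,\dots,\ell+1$, let $\rho_j$ be the first round containing an energy not below $\lambda_{n+j-1}$, and pick such an energy $a_j\in B_{\rho_j}(g_j)$. All energies of earlier rounds are at most $\lambda_{n+j-1}$. So all energies up to and including round $\rho_j$ are at most $\lambda_{n+j}$. This proves (E1), and also $n<\rho_1<\rho_2<\cdots$.

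Next, $a_j\notin W_{\rho_j-1}(g_j)$. Otherwise $a_j$, being minimal in the larger set $W_{\rho_j}(g_j)$, would belong to $B_{\rho_j-1}(g_j)$, against the choice of $\rho_j$.

The set $W_{\rho_j-1}(g_j)$ is upward-closed. It contains $\lambda_n$ by (2), and it contains every $a_i$ with $i<j$ and $g_i=g_j$. This proves (E2) and (E3). We have found an escape sequence of length $\ell+1$, a contradiction.

Finally, every round $i$ that changes something yields a pair $(g,e)$ with $e\in B_i(g)\setminus W_{i-1}(g)$. Different rounds yield different pairs, and there are at most $nH$ pairs. ∎

### 3.2 Vectors of Naturals

Order $\mathbb N^d$ componentwise, and let $\|e\|$ be the largest component of $e$. A Galois energy game over $\mathbb N^d$ has *degree $k$ with weight $w\ge1$* if
$$\|u^\circlearrowleft(e)\|\le F_k^w(\|e\|)\quad\text{for all updates }u\text{ and all }e.$$
Degree $0$ means $\|u^\circlearrowleft(e)\|\le\|e\|+w$. The growth of the updates themselves is unrestricted.

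**Theorem 7 (Budgets over $\mathbb N^d$).** *Let $d\ge2$, and consider a Galois energy game over $\mathbb N^d$ of degree $k$ with weight $w$. Put*
$$b=F_k^{nw}(0),\qquad N=F_{d+k-1}(4n^2d^4b^2).$$
*Every computed energy, and so every minimal winning budget, has norm at most $N$. The algorithm stops within $n(N+1)^d+1$ rounds. For $k=0$, we have $b=nw$ and $N=F_{d-1}(4n^4d^4w^2)$.*

The proof needs a bound on bad sequences in the style of Figueira et al. [3]. A sequence of coloured vectors is *bad* if no vector is greater than or equal to an earlier vector of the same colour. Since we cannot afford to lose a level, the appendix proves the precise version we use.

**Lemma 8.** *Let $h=F_k^w$ with $w\ge1$. Let $v_1,\dots,v_\ell\in\mathbb N^r$ be a bad sequence with at most $K$ colours and $\|v_j\|\le h^j(x)$ for all $j$. Then $h^\ell(x)\le F_{k+r+1}(z^2)$ for every $z\ge\max\{K,x,w,r,7\}$.*

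*Proof of Theorem 7.* Let $h=F_k^w$, so that $b=h^n(0)$. The vectors $\lambda_j=(h^j(0),\dots,h^j(0))$ form a ladder. Take an escape sequence of length $\ell$.

By (E1), $\|a_j\|\le h^j(b)$, and some component $p_j$ of $a_j$ exceeds $h^{j-1}(b)$. This component exceeds $b$ and every component of every earlier $a_i$. By (E2), some component $q_j$ of $a_j$ has a value $s_j<b$. In particular, $p_j\neq q_j$.

Delete these two components to obtain $v_j\in\mathbb N^{d-2}$, and give $v_j$ the colour $(g_j,p_j,q_j,s_j)$. There are at most $nd^2b$ colours. Suppose $i<j$ have the same colour and $v_i\le v_j$. Then $a_i$ and $a_j$ agree in component $q_j$, and $a_j$ is larger in component $p_j$. So $a_i\le a_j$, contradicting (E3). The coloured sequence is therefore bad.

Apply Lemma 8 with $r=d-2$, $x=b$ and $z=2nd^2b$, noting that $b\ge w$. It gives $h^\ell(b)\le N$. Thus escape sequences have a maximal length $\ell$, and $\|\lambda_{n+\ell}\|=h^\ell(b)\le N$. Theorem 6 finishes the proof. ∎

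## 4 Instances with Large Budgets

We now fix concrete updates and show that they produce budgets at the level given by Theorem 7.

### 4.1 Addition, Minima and Faster Updates

An update in the set $\mathcal U_d$ of [7] treats each component in one of two ways. It either adds an integer to it, or replaces it by the minimum of a nonempty set of components of the old vector. The update is defined if the result lies in $\mathbb N^d$. A minimum over a singleton copies a component.

Component $i$ of $u^\circlearrowleft(e)$ is the maximum of $0$, of $e_i-c$ if $u$ adds $c$ to component $i$, and of all $e_j$ such that the minimum assigned to component $j$ involves $i$ [7, Corollary 20]. These games therefore have degree $0$, with any weight $w\ge1$ that bounds the absolute values of the constants.

Allowing entries $\infty$, as [7] does, makes no difference. The sets $B_i(g)$ stay the same, so an infinite entry of the initial credit can be read as $N$.

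**Definition 9.** The set $\mathcal U_{d,0}$ extends $\mathcal U_d$ by multiplication of one component by a constant $c\ge1$. For $k\ge1$, the set $\mathcal U_{d,k}$ also allows applying one of the following to a component:
$$x\mapsto\lfloor x/c\rfloor,\qquad x\mapsto F_k(x),\qquad x\mapsto F_k^-(x)=\max\{y\mid F_k(y)\le x\}.$$
The last is undefined if no such $y$ exists.

On the affected component, the undo functions of multiplication and of these three updates are $\lceil y/c\rceil$, $cy$, $\min\{x\mid F_k(x)\ge y\}$ and $F_k(y)$. Since $cy\le F_1^c(y)$, games with updates in $\mathcal U_{d,k}$ have degree $k$, again with $w$ bounding the constants. Note that $F_0$ and $F_0^-$ just add and subtract $1$.

### 4.2 Single-Player Instances

We write single-player games as nondeterministic programs, with one edge per assignment. The construction follows the weak computation of fast-growing functions and their inverses by Urquhart [13] and Schnoebelen [12].

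**Proposition 10.** *Let $d\ge2$, $k\ge0$, $t\ge1$ and $M=F_{d+k-1}(t)$. There are programs $\mathsf{Gen}$ and $\mathsf{Check}$, with $O(dt)$ positions and updates in $\mathcal U_{d,k}$, such that:*

1. *Started in the zero vector, $\mathsf{Gen}$ can only end in vectors $(v,0,\dots,0)$ with $v\le M$, and it can end with $v=M$.*
2. *The attacker wins $\mathsf{Check}$ from $(v,0,\dots,0)$ exactly if $v\ge M$.*

*For $k=0$, all updates lie in $\mathcal U_d$ and have weight $1$.*

*Proof.* Name the components $x_0,\dots,x_{d-2},o$. The component $o$ is never changed and stays $0$. We write $x\leftarrow0$ for the copy $x\leftarrow o$.

Let $P_0$ be $x_0\leftarrow F_k(x_0)$, and let $Q_0$ be $x_0\leftarrow F_k^-(x_0)$. For $j<d-2$, define:

- **$P_{j+1}$:** Set $x_{j+1}\leftarrow x_0$. Run $P_j$ one or more times, decrementing $x_{j+1}$ between consecutive runs. Set $x_{j+1}\leftarrow0$.
- **$Q_{j+1}$:** Run $Q_j$ one or more times, incrementing $x_{j+1}$ between consecutive runs. Set $x_0\leftarrow\min\{x_0,x_{j+1}\}$ and then $x_{j+1}\leftarrow0$.

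Each program contains one copy of its predecessor inside a loop, so $P_j$ and $Q_j$ have $O(j+1)$ positions. They change only $x_0,\dots,x_j$, and they end with $x_1=\dots=x_j=0$. We claim the following for runs that also start with $x_1=\dots=x_j=0$ and take $x_0$ from $v$ to $v'$:

- For $P_j$, we have $v'\le F_{k+j}(v)$, and equality is possible for every $v$.
- For $Q_j$, we have $F_{k+j}(v')\le v$, and equality is possible for every $v'$.

This is clear for $j=0$. The program $P_{j+1}$ runs $P_j$ at most $v+1$ times, and it can do so exactly $v+1$ times. This gives the first claim.

Suppose $Q_{j+1}$ runs $Q_j$ exactly $m+1$ times, reaching $x_0=s$. Then $v'=\min\{s,m\}$, and
$$F_{k+j+1}(v')=F_{k+j}^{v'+1}(v')\le F_{k+j}^{m+1}(s)\le v.$$
If $v=F_{k+j+1}(v')$, then $v'+1$ exact runs give $s=m=v'$. This proves the second claim.

Now $\mathsf{Gen}$ consists of $t$ increments of $x_0$ followed by $t+1$ copies of $P_{d-2}$. The program $\mathsf{Check}$ consists of $t+1$ copies of $Q_{d-2}$, then $t$ decrements of $x_0$, then a defender deadlock. Both statements follow from $M=F_{d+k-2}^{t+1}(t)$ and monotonicity. ∎

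Thus $(F_{d+k-1}(t),0,\dots,0)$ is a minimal winning budget of a game with $O(dt)$ positions. For $d\ge3$, the index $d+k-1$ in Theorem 7 therefore cannot be lowered. For $k=0$, the algorithm needs at least $F_{d-1}(t)$ rounds on this game.

## 5 Complexity

We can now state the main result.

**Theorem 11 (Exact complexity).**

1. *For games with updates in $\mathcal U_d$, the known initial credit problem is complete for the following classes.*

| Dimension | Unary constants | Binary constants |
|---|---|---|
| $d=2$ | P | EXPTIME |
| $d=3$ | PSPACE | EXPSPACE |
| fixed $d\ge4$ | $\mathbf F_{d-1}$ | $\mathbf F_{d-1}$ |
| $d$ part of the input | $\mathbf F_\omega$ | $\mathbf F_\omega$ |

2. *For fixed $d\ge3$ and $k\ge0$ with $d+k\ge4$, the problem for updates in $\mathcal U_{d,k}$ is $\mathbf F_{d+k-1}$-complete under either encoding.*

*All lower bounds for classes $\mathbf F_\alpha$ hold for single-player games.*

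For instance, four resources make the problem TOWER-complete. For $d\ge4$, allowing multiplication leaves the class unchanged. Allowing both multiplication and division raises it by exactly one level, since $F_1$ and $F_1^-$ can then be expressed. The row $d=1$ is omitted because minima are trivial there.

The next four subsections prove the theorem.

### 5.1 Upper Bounds from the Algorithm

Let $h=F_k^w$, and take $N$ from Theorem 7. As in [7], we evaluate the defender case of (1) one successor at a time, forming pairwise suprema and discarding duplicates and non-minimal vectors. All intermediate vectors have norm at most $h(N)$. For fixed $k$, the undo functions of $\mathcal U_{d,k}$ can be evaluated on the computed energies in time polynomial in the input size and $h(N)$. So the algorithm takes time polynomial in the input size and $(h(N)+1)^d$.

For $d=2$ and $k=0$, we have $N=O(n^4w^2)$. This gives membership in P and EXPTIME.

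Let $d\ge3$ and $\alpha=d+k-1\ge3$. Then $k+1<\alpha$, so $\mathscr F_{<\alpha}$ contains $F_{k+1}$ and all elementary functions. We have $b\le F_{k+1}(nw)$ and $h(N)\le F_{k+1}(N)$. The running time is thus at most $f\circ F_\alpha\circ p$ for some $f,p\in\mathscr F_{<\alpha}$. By (F1), the problem lies in $\mathbf F_\alpha$. The same argument covers any family of degree $k$ whose weight is elementary in the input size and whose undo functions can be evaluated in the time just stated.

If $d$ is part of the input and $k=0$, then $N\le F_\omega(4n^4d^4w^2)$. Again by (F1), the problem lies in $\mathbf F_\omega$.

### 5.2 Non-Elementary Lower Bounds

Let $\alpha=d+k-1\ge3$. Take a machine and a number $t$ from (F2), and put $M=F_\alpha(t)$. We build a single-player game, started in the zero vector, that the attacker wins exactly on yes-instances. At each conditional instruction, the attacker chooses between the zero branch and the decrement branch.

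**The case $d\ge4$.** We use the budget construction for reset machines [12]. First run $\mathsf{Gen}$. Then simulate the machine on $x_1,x_2$:

- An increment of counter $i$ moves one unit from $x_0$ to $x_i$.
- A decrement moves one unit back.
- A zero branch performs $x_i\leftarrow0$.

At the halting state, set $x_1$ and $x_2$ to $0$ and run $\mathsf{Check}$.

On a yes-instance, the attacker generates $M$ and simulates faithfully. Conversely, the sum $x_0+x_1+x_2$ is at most $M$ after $\mathsf{Gen}$ and never increases during the simulation. In a winning play it is at least $M$ on entry to $\mathsf{Check}$. So every zero branch was taken with the counter at zero, and the machine halts.

For $k=0$, the game uses only $\mathcal U_d$. Its size is polynomial in $d$, $t$ and the machine. Taking (F2) for $\alpha=\omega$ and choosing $d=t+2$ gives $M=F_\omega(t)$, which proves $\mathbf F_\omega$-hardness.

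**The case $d=3$, $k\ge1$.** Only $x_0$ and $x_1$ are available, so we conserve their product instead of a sum. After $\mathsf{Gen}$, increment $x_1$. Repeat the pair $x_0\leftarrow x_0-1;\ x_1\leftarrow6x_1$ any number of times. Then reset and increment $x_0$. Now $x_0=1$ and $x_1=6^j$ for some $j\le M$, and $j=M$ is possible.

Counter values $c_1,c_2$ are represented by $x_0=2^{c_1}3^{c_2}$. For the counter belonging to the prime $p\in\{2,3\}$, we use:

- *Increment:* $x_0\leftarrow px_0;\ x_1\leftarrow\lfloor x_1/p\rfloor$.
- *Decrement:* $x_0\leftarrow\lfloor x_0/p\rfloor;\ x_1\leftarrow px_1$.
- *Zero branch:* choose $r\in\{1,\dots,p-1\}$ and perform $x_0\leftarrow p\lfloor(x_0-r)/p\rfloor+r$, in four steps.

At the halting state, decrement $x_0$ and reset it. Repeat the pair $x_1\leftarrow\lfloor x_1/6\rfloor;\ x_0\leftarrow x_0+1$ any number of times. Decrement $x_1$, reset it, and run $\mathsf{Check}$. This final part is won exactly if it is entered with $x_0\ge1$ and $x_1\ge6^M$.

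On a yes-instance, faithful play maintains $x_1=2^{M-c_1}3^{M-c_2}$ and wins. Conversely, no simulated instruction increases $x_0x_1$. In a winning play this product therefore equals $6^M$ after every instruction, so all divisions in the simulation are exact. Decrements then occur only if $p\mid x_0$. Zero branches occur only if $p\nmid x_0$, and they leave $x_0$ unchanged. The simulation is faithful, and the machine halts.

### 5.3 Dimension Three in Small Space

For $\mathcal U_3$ with unary constants, minimal budgets can be exponential, and Section 5.1 gives only exponential time. We instead guess the defender's winning region piece by piece, ordered by the *median* of the three components.

**Lemma 12.** *For updates in $\mathcal U_3$, the known initial credit problem is decidable in space polynomial in the input size and $w$.*

*Proof.* Split each edge in two, so that every update either only takes minima or only adds constants. Let $n$, $b=nw$ and $N$ refer to the resulting game. By Theorem 7, $\log N=O(n^4w^2)$.

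*Traps.* Let $\operatorname{cap}(e)$ replace every component above $N$ by $N$. Since all vectors in $B_i(g)$ have norm at most $N$,
$$e\in W_i(g)\iff\operatorname{cap}(e)\in W_i(g).\tag{3}$$
Let $C=G\times\{0,\dots,N\}^3$. Call $D\subseteq C$ a *trap* if each $(g,e)\in D$ satisfies this condition: for every edge $g\xrightarrow{u}g'$ (if $g\in G_a$), or for some such edge (if $g\in G_d$), either $u(e)$ is undefined or $(g',\operatorname{cap}(u(e)))\in D$.

By (3) and induction on $i$, no trap contains a pair $(g,e)$ with $e\in W_i(g)$. The set $\mathsf{Lose}=\{(g,e)\in C\mid e\notin\mathsf{Win}(g)\}$ is a trap. Thus $e_0\notin\mathsf{Win}(g_0)$ exactly if some trap contains $(g_0,\operatorname{cap}(e_0))$.

*Lines.* Fix a position $g\in\mathsf{Attr}$, a number $s<b$ and an ordering of the three components. With components listed in that order, consider the following sets of energies at $g$:

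- the *diagonal lines* $\{(s,s,v)\mid s\le v\le N\}$ and $\{(s,v,v)\mid s\le v\le N\}$;
- for each $m>s$, the *line of level $m$*, $\{(s,m,v)\mid m<v\le N\}$.

There are $O(nb)$ diagonal lines and $O(nb)$ lines of each level. Every line is a chain. So $\mathsf{Lose}$ meets it in an initial segment, which is specified by a cut point of $O(\log N)$ bits.

At positions outside $\mathsf{Attr}$, all energies are losing. At positions in $\mathsf{Attr}$, the vector $(b,b,b)$ is winning by (2), so every losing energy has a component below $b$. A losing pair in $C$ at such a position lies on a diagonal line if two components are equal. Otherwise it lies on a line whose level is its median.

Any choice of cut points defines a set $D$: the union of the chosen initial segments and all pairs in $C$ with position outside $\mathsf{Attr}$. We have just seen that $\mathsf{Lose}$ has this form.

*The sweep.* Guess the cut points of all diagonal lines and keep them throughout. Then process $m=0,\dots,N$. At stage $m$, store only the cut points of levels $m-w,\dots,m+w$ in addition, guessing each when it enters this window. Enumerate all $(g,e)\in C$ with median $m$, and check the trap condition for those in $D$. When the enumeration reaches $(g_0,\operatorname{cap}(e_0))$, check that this pair is in $D$.

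The stored data decide membership in $D$ for all vectors that have two equal components or a median in the window. This covers $e$ and all its successors:

- An addition followed by $\operatorname{cap}$ changes each component, and hence the median, by at most $w$.
- After a minimum update, every component of $u(e)$ is a component of $e$. Either two of them are equal, or $u(e)$ is a permutation of $e$ and has median $m$.

If all checks succeed, $D$ is a trap containing the initial pair. If the initial pair is losing, guessing the cut points of $\mathsf{Lose}$ succeeds. The cut points occupy $O(nbw\log N)$ bits, and the remaining work takes polynomial space. Savitch's theorem completes the proof. ∎

This gives the PSPACE and EXPSPACE upper bounds.

### 5.4 Lower Bounds in Dimensions Two and Three

P-hardness holds already with identity updates, by alternating graph reachability. The remaining three bounds share a construction. It adapts the tableau game of Jančar, Osička and Sawa [4]. For $d=2$ it amounts to the familiar hardness of countdown games [5].

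**The tableau.** Fix a deterministic one-tape Turing machine and an input. Write its configurations as words of length $S\ge3$ over an alphabet $\Gamma$, with an unvisited marker $\#$ at both ends. Let halting configurations repeat forever, and concatenate all configurations into a word $\tau_0\tau_1\cdots$. There is a function $\delta:\Gamma^3\to\Gamma$, depending only on the machine and satisfying $\delta(\cdot,\#,\cdot)=\#$, such that
$$\tau_v=\delta(\tau_{v-S-1},\tau_{v-S},\tau_{v-S+1})\quad\text{for all }v>S.$$
We may assume that the machine accepts exactly if a fixed symbol $\mathsf{acc}$ occurs in $\tau$. Split $\{0,\dots,S\}$ into maximal intervals on which $\tau$ is constant. Their number is linear in the input length.

**The core game.** The core uses two counters $X,Y$. Assume for now that there is a position $\mathsf{Test}$ from which the attacker wins exactly if $Y\ge M$. For each $a\in\Gamma$, create an attacker position $[a]$ with two kinds of moves.

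1. For each of the intervals $[l,r]$ on which $\tau$ equals $a$, she may add $(-l,r)$ and move to $\mathsf{Test}$.
2. For each triple with $\delta(a_{-1},a_0,a_1)=a$, she may move to a defender position for that triple. The defender picks $i\in\{-1,0,1\}$, adds $(-(S-i),S-i)$ and moves to $[a_i]$.

We claim that, if $X+Y=M$, the attacker wins from $[a]$ exactly if $\tau_X=a$. A move of the first kind wins exactly if $X\ge l$ and $M-X+r\ge M$, that is, if $X\in[l,r]$. A move of the second kind loses if $X\le S$, because the defender picks $i=-1$. If $X>S$, all replies preserve $X+Y$ and decrease $X$. By induction on $X$, the move then wins exactly if $\tau_{X-S+i}=a_i$ for all three $i$. The claim follows.

Add an attacker position $\mathsf{Start}$ with a loop $(-1,1)$ and an edge to $[\mathsf{acc}]$. Then:

$(*)$ The attacker wins from $\mathsf{Start}$ with $(M,0)$ exactly if $\tau_v=\mathsf{acc}$ for some $v\le M$.

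**Dimension two.** For an exponential-time machine, choose an exponential $S$ that also exceeds the running time, and put $M=S^2$. Let $\mathsf{Test}$ subtract $M$ from $Y$ and move to a defender deadlock. With binary constants, $(*)$ proves EXPTIME-hardness.

**Dimension three.** For a space-bounded machine, choose $T=O(S)$ with $2^T\ge S|\Gamma|^S$. If $\mathsf{acc}$ occurs at all, it occurs at an index at most $2^T$. We must generate and test this number using constants polynomial in $S$, without spending $T$ positions. For this, the third component serves both as a loop counter and as the zero for resets.

Let $\Lambda=T+1$. Read an energy $(x,y,z)$ as $(X,Y,z)$, where $X=\lfloor x/\Lambda\rfloor$ and $Y=\lfloor y/\Lambda\rfloor$. To add $(i,j)$ to $(X,Y)$, we add $(\Lambda i,\Lambda j,0)$ to the energy. This is defined exactly if $X+i\ge0$ and $Y+j\ge0$. The update
$$\mathsf{shift}:(x,y,z)\mapsto(y,z,z)$$
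belongs to $\mathcal U_3$. As long as $z\le T$, it acts as $(X,Y,z)\mapsto(Y,0,z)$.

The game begins at an attacker position $\mathsf{Init}$ with energy $(\Lambda,0,T)$. There the attacker may move to $\mathsf{Start}$ or play a *doubling round*: decrement $z$, add $(-1,2)$ to $(X,Y)$ any number of times, apply $\mathsf{shift}$, and return to $\mathsf{Init}$. By induction, every visit to $\mathsf{Init}$ satisfies
$$Y=0,\qquad z\le T,\qquad X\le2^{T-z}.\tag{4}$$
Moreover, $(X,Y,z)=(2^T,0,0)$ is reachable there.

The position $\mathsf{Test}$ applies $\mathsf{shift}$ and moves to an attacker position $\mathsf{Halve}$. There the attacker may *exit* to a defender deadlock, subtracting $1$ from $X$ and $T$ from $z$. She may instead play a *halving round*: add $(-2,1)$ to $(X,Y)$ at least once, apply $\mathsf{shift}$, increment $z$, and return to $\mathsf{Halve}$.

We claim that, for $z\le T$, she wins from $\mathsf{Test}$ exactly if $Y\ge2^{T-z}$. If the inequality holds, she plays $T-z$ maximal halving rounds and exits. If it fails, she reaches $\mathsf{Halve}$ with
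$$Y=0,\qquad z\le T,\qquad X<2^{T-z}.\tag{5}$$
Under (5) she cannot exit, since $z=T$ forces $X=0$. A halving round needs $X\ge2$, hence $z<T$. It increments $z$ and leaves $Y=0$ and a new value of $X$ that is at most half the old one. So it preserves (5), and she never wins. This proves the claim.

The core does not change $z$. For each $z\le T$, statement $(*)$ therefore applies with $M=2^{T-z}$. If the machine accepts, the attacker enters the core with $(2^T,0,0)$ and wins. Conversely, suppose she wins after entering the core with values satisfying (4). By monotonicity she also wins with $X$ raised to $2^{T-z}$. By $(*)$, the machine accepts.

The graph has size linear in the input length, and all numbers are polynomial in $S$. Polynomial $S$ gives PSPACE-hardness with unary constants. Exponential $S$ gives EXPSPACE-hardness with binary constants. This completes the proof of Theorem 11. ∎

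## 6 Other Winning Conditions

Lemke and Bisping [7] raise the question of parity objectives for updates beyond vector addition. For $\mathcal U_3$, even Büchi objectives have no decision procedure. Here the attacker must keep the energy defined forever and visit a marked position infinitely often. The proof fits Mayr's argument for lossy counter machines [8] into three components.

**Proposition 13.** *For single-player games with updates in $\mathcal U_3$ and a Büchi objective, both initial credit problems are undecidable.*

*Proof.* Take a two-counter machine that starts with zero counters and can halt only with zero counters. Represent $(c_1,c_2)$ by any vector $(x,y,z)=(z+3c_1,z+3c_2,z)$. For the first counter:

- An increment adds $(2,-1,-1)$.
- A decrement adds $(-2,1,1)$ and then sets $z\leftarrow\min\{x,z\}$.
- A zero branch sets $x\leftarrow\min\{x,z\}$.

The second counter is symmetric. The halting state leads to the marked position, where the game also starts. The only edge from there replaces all components by their minimum and enters the initial state.

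No move increases $x+y+z$. From a valid representation, a wrong branch decreases this sum, while a correct instruction preserves it and yields the next representation. In a winning play the sum is eventually constant. The next passage from the marked position back to itself is then a faithful halting run. Conversely, a halting run can be repeated forever from $(s,s,s)$ if $s$ is large enough.

This settles the unknown initial credit problem. For known credit, start with the zero vector at an unmarked position that has a loop $(1,1,1)$ and an edge to the marked position. ∎

## 7 Conclusion

We have sharpened the decidability theorem for Galois energy games to an exact classification for addition and minima in every dimension $d\ge2$. For $d\ge4$, the algorithm of Lemke and Bisping already runs in the optimal class $\mathbf F_{d-1}$. Total undo functions place this class one level below that of $d$ lossy counters. In dimension three, a sweep by medians gives the optimal space class.

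Our lower bounds in dimensions two and three for $\mathcal U_d$ use the defender, so they do not classify the single-player case. We also leave open the exact complexity of $\mathcal U_{3,0}$, where a multiplication can move the median too far for the sweep.

## Appendix: The Length of Bad Sequences

**Lemma 8 (restated).** *Let $h=F_k^w$ with $w\ge1$. Let $v_1,\dots,v_\ell\in\mathbb N^r$ be a bad sequence with at most $K$ colours and $\|v_j\|\le h^j(x)$ for all $j$. Then $h^\ell(x)\le F_{k+r+1}(z^2)$ for every $z\ge\max\{K,x,w,r,7\}$.*

*Proof.* Define
$$\Phi_0(K,x)=h^K(x),\qquad \Phi_{r+1}(K,x)=f^K(x),\quad\text{where } f(y)=\Phi_r\big((r+1)K\,h(y),\,h(y)\big).$$
By induction, each $\Phi_r$ is monotonic in both arguments and satisfies $\Phi_r(K,x)\ge x$. In particular, $f$ is monotonic and $f(y)>y$.

*Step 1: $h^\ell(x)\le\Phi_r(K,x)$.* For $r=0$, no colour repeats, so $\ell\le K$.

For vectors in $\mathbb N^{r+1}$, cut the sequence just before each first occurrence of a colour. This gives at most $K$ blocks. Consider a block with indices $j+1,\dots,j'$, and put $y=h^j(x)$.

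Let $v$ be a vector of the block other than the first. Its colour first occurred at an index at most $j+1$, on a vector $a$ with $\|a\|\le h(y)$. Since $a\not\le v$, some component $i$ of $v$ has a value $s<h(y)$. Delete this component and append $(i,s)$ to the colour.

The resulting $j'-j-1$ vectors form a bad sequence in $\mathbb N^r$ with at most $(r+1)Kh(y)$ colours. They satisfy the norm condition with starting value $h(y)$. By induction,
$$h^{j'}(x)=h^{j'-j-1}(h(y))\le f(y).$$
Applying this to the blocks in turn gives $h^\ell(x)\le f^K(x)$.

*Step 2: $\Phi_r(K,x)\le F_{k+r+1}(z^2)$ whenever $z\ge\max\{K,x,w,r,7\}$.* For $r=0$,
$$\Phi_0(K,x)=F_k^{Kw}(x)\le F_k^{z^2}(z)\le F_{k+1}(z^2).$$

For $k=0$ and $r=1$, we have $f(y)=(y+w)(1+Kw)$. For $y\ge z\ge7$, this is at most $2y(1+z^2)\le2^zy$. Hence
$$\Phi_1(K,x)\le2^{z^2}z\le F_2(z^2).$$

Every remaining case is a step from $r$ to $r+1$ with $m=k+r+1\ge2$ and $z\ge r+1$. Let $y\ge z$ and $q=F_m(y)$. Then $h(y)\le F_{k+1}(y)\le q$, and $(r+1)Kh(y)\le q^3$. The induction hypothesis, with $q^3$ in place of $z$, gives $f(y)\le F_m(q^6)$.

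Since $q\ge F_2(7)=2047$, we have $q^6\le2^q\le F_m(q)$. Thus $f(y)\le F_m^3(y)$ for all $y\ge z$, and
$$\Phi_{r+1}(K,x)\le f^K(z)\le F_m^{3z}(z)\le F_{m+1}(z^2).\qquad∎$$
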